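# The Price of Every Fairness: Tight Simultaneous Bounds for α-Fair Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how well one bandwidth allocation can serve all $\alpha$-fair objectives at once. This family runs from throughput, through proportional fairness, to the minimum rate. Written as power means, these objectives are canonical utility functions, so the algorithm of Cho and Goel approximates all of them within $O(\log\rho)$. Here $\rho$ bounds the number of flows $n$, the number of edges, and the ratio of capacities. We prove that for fixed routes the best worst-case ratio for this family is $\Theta(\sqrt{\log n})$. The lower bound holds on a line with unit capacities, even if $\alpha$ is confined to any fixed interval of positive length.

We extend this result to asymmetric objectives, which weight each flow by powers of $d-1$ attributes such as its round-trip time. For fixed $d$, attributes in $[1,\rho]$, and exponents of magnitude at most $1+\alpha$, the best worst-case ratio is $\Theta(\log^{d/2}\rho)$. For fixed routes it is attained by $O(\log^2\rho)$ price iterations, with polylogarithmically many prices per edge, followed by one network-wide summation.

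## 1 Introduction

In this paper we ask how far the guarantee of Cho and Goel [4] for bandwidth allocation can be improved. Their algorithm finds one allocation that is within a logarithmic factor of optimal for every symmetric, concave, non-decreasing utility that vanishes at zero. For that whole class, a logarithmic loss is essentially unavoidable [14]. However, the objectives that motivated their question, those optimized by variants of TCP, are described by only one or two real parameters. Some of them are also asymmetric, because they favor flows with short round-trip times.

We give matching lower and upper bounds for these objectives. Each parameter costs a factor of $\Theta(\sqrt{\log\rho})$. We begin by defining the problem and placing it among earlier results.

### 1.1 Problem description

A network has $m$ edges and $n$ flows. Flow $i$ has a fixed non-empty route $p_i$, and every edge lies on some route. Capacities $c_e$ are scaled to lie in $[1,R]$. The feasible set $S$ consists of all $x\ge0$ with $\sum_{i:e\in p_i}x_i\le c_e$ for every $e$.

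Fix an integer $d\ge1$. Flow $i$ has $d-1$ *attributes* $\tau_{i1},\dots,\tau_{i,d-1}\ge1$, so there are none when $d=1$. Let $\rho\ge2$ be an upper bound on $n$, $m$, $R$ and the attributes. Logarithms are to base 2, and hidden constants may depend on $d$.

An objective is specified by $\alpha\in[0,\infty)$ and $\gamma\in\mathbb R^{d-1}$ with $\|\gamma\|_\infty\le1+\alpha$. It gives flow $i$ the weight $v_i=\prod_k\tau_{ik}^{\gamma_k}$. The weighted $\alpha$-fair utility [18] and the corresponding power mean are

$$U(x)=\sum_i v_i\frac{x_i^{1-\alpha}}{1-\alpha},\qquad M(x)=\left(\frac{\sum_i v_ix_i^{1-\alpha}}{\sum_i v_i}\right)^{1/(1-\alpha)}.$$

For $\alpha=1$ they are $\sum_iv_i\ln x_i$ and the weighted geometric mean. With $M^*=\max_{y\in S}M(y)$, the *simultaneous ratio* of $x$ is

$$r_d(x)=\sup_{\alpha,\gamma}\ \frac{M^*}{M(x)}.$$

The mean $M$ is homogeneous, and $U$ is an increasing function of $M$. Hence

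$$r_d(x)\le r\iff U(rx)\ge U(y)\ \text{ for all }\alpha,\gamma\text{ and all }y\in S. \tag{1}$$

So $r_d(x)$ is both an approximation ratio and an amount of resource augmentation, the two measures used in [4]. Taking $\gamma=0$ and $\alpha\to\infty$ shows that it also bounds the ratio for $\min_i x_i$.

A *price iteration* is the communication step of [4]. Each flow learns the sum of the prices on its route and announces a rate. Each edge then learns the sum of the rates crossing it and updates its price. Agents know $\rho$ and compute with real numbers. Only the final allocation is required to be feasible.

### 1.2 Motivation and related work

Kelly, Maulloo and Tan [11] interpreted congestion control as utility maximization, and Low [16] identified the utilities of several TCP variants. Suppose a protocol sends at a rate proportional to $\tau^{-a}w^{-b}$, where $\tau$ is the round-trip time, $w$ is the route price, $0\le a\le1$ and $b>0$. Its utility is $U$ with $\alpha=1/b$ and $\gamma=-a/b$. For example, the square-root law of TCP Reno gives $(\alpha,\gamma)=(2,-2)$, and proportional fairness is $(1,0)$. All such protocols belong to the family with $d=2$.

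The family with $d=1$ also has an axiomatic basis. Power means represent the continuous, monotone, symmetric welfare orderings that are separable and independent of scale [19].

Kumar and Kleinberg [14] and Goel and Meyerson [9] obtained logarithmic simultaneous guarantees by approximating, for each $k$, the sum of the $k$ smallest rates. Cho and Goel [4] achieved $O(\log\rho)$ in $O(\log^2\rho)$ price iterations. Goel and Nazerzadeh [10] analyzed the convergence of related protocols. These results give $r_1(x)=O(\log\rho)$, but do not cover asymmetric objectives.

Power means have since been studied in their own right. Barman and Sundaram [2] obtain a constant simultaneous ratio for identical subadditive valuations. Barman, Khan and Maiti [1] obtain $O(\sqrt n\log n)$ for divisible goods arriving online. Kim *et al.* [12] construct, for rewards that vary by a factor $\kappa$, a set of $O(\log\kappa)$ solutions containing a constant-factor approximation for each power mean. In a convex feasible set, averaging these again gives a logarithmic ratio.

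We know of no earlier sublogarithmic bound for general networks. This leaves two questions. *Is a logarithmic loss necessary for the $\alpha$-fair objectives? What is the additional cost of covering their round-trip-time biases?*

### 1.3 Overview of results and techniques

Our lower bound is a line network with unit capacities on which every allocation has $r_d(x)=\Omega(\log^{d/2}\rho)$ (Theorem 3.2). We prove a matching upper bound for all networks, with fixed routes or multi-path routing (Theorem 4.3 and Section 5.2). For $d=1$ and fixed routes, the upper bound is $O(\sqrt{\log n})$ whatever the values of $m$ and $R$ (Theorem 5.1).

Thus the guarantee of [4] improves quadratically on the $\alpha$-fair family, and no further. A logarithmic ratio is necessary and sufficient for the two-parameter TCP family. These families do not contain every canonical utility, so the results are consistent with [14].

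Both bounds come from convex geometry. In suitable coordinates, the optimum is described by a convex function of $d$ variables with slopes $O(\log\rho)$. Approximating such a function within an additive constant takes $\Theta(\log^{d/2}\rho)$ affine pieces in the worst case [3, 8].

For the lower bound, we turn tangent planes of a paraboloid into groups of flows that compete for one line. For the upper bound, we keep one allocation for each affine piece and average them. When $\alpha$ is small, we apply the approximation to objective values. That argument loses accuracy near $\alpha=1$ and gives an inequality in the wrong direction for $\alpha>1$. For $\alpha\ge1/2$ we therefore apply it to dual certificates, which interpolate across $\alpha=1$.

The allocations to be averaged depend on the network. A mixture of optimal allocations in proportions fixed in advance loses $\Omega(\log^d\rho)$ (Theorem 5.3). Our price algorithm makes its choice using one network-wide summation, a step that [4] does not need. We can remove this step in the randomized LOCAL model (Theorem 5.2).

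Section 2 collects the background. Section 3 proves the lower bound, Section 4 gives the algorithm, and Section 5 contains the extensions. We do not optimize constants.

## 2 Background – Power Means and Certificates

A weighted power mean is non-decreasing in its order. If the order is at most 1, the mean is concave in its arguments. We use these facts and Hölder's inequality throughout.

Put $L=\lceil\log\rho\rceil$ and $f_i=(\log\tau_{ik})_k\in[0,L]^{d-1}$. We index objectives by

$$\theta=(s,\eta)=\left(\frac1{1+\alpha},\frac{\gamma}{1+\alpha}\right)\in\Theta=(0,1]\times[-1,1]^{d-1}.$$

Then $s\alpha=1-s$ and $v_i=2^{\eta\cdot f_i/s}$.

Let $u=(1/\rho,\dots,1/\rho)$. Call a set $S\subseteq[0,\rho]^n$, with $n\le\rho$, *admissible* if it is compact and convex and contains $u$. The feasible set of a network is admissible, and this section uses nothing more about it. Call a vector *moderate* if all its entries lie in $[\rho^{-2},\rho]$.

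Let $x^*$ maximize $M_\theta$ on $S$. Define

$$Z_\theta(x)=\sum_iv_ix_i^{1-\alpha},\qquad Z_\theta^*=Z_\theta(x^*),\qquad \phi(\theta)=s\log Z^*_\theta .$$

So $Z^*_\theta$ is the maximum of $Z_\theta$ on $S$ if $\alpha<1$, the minimum if $\alpha>1$, and $\sum_iv_i$ if $\alpha=1$. For a positive vector $x$, define

$$Y_\theta(x)=\max_{y\in S}\sum_iy_iv_ix_i^{-\alpha},\qquad F_x(\theta)=s\log Y_\theta(x).$$

The quantity $Y_\theta(x)$ is the most revenue the network can earn by charging each flow its marginal utility at $x$. It serves as our dual certificate.

**Lemma 2.1** *For admissible $S$ and every $\theta\in\Theta$:*

1. *If $\alpha>0$ and $z$ is any positive vector, then $\log\dfrac{M_\theta^*}{M_\theta(z)}\le\dfrac{F_z(\theta)-\phi(\theta)}{1-s}$.*
2. *Every positive $x\in S$ has $F_x(\theta)\ge\phi(\theta)$.*
3. *The vector $\tilde x=(x^*+u)/2$ is feasible and moderate, and $F_{\tilde x}(\theta)\le\phi(\theta)+1$. If $\alpha<1$, then $Z_\theta(\tilde x)\ge Z^*_\theta/2$.*

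**Proof:** If $\alpha=0$, then $Y_\theta(x)=Z_\theta^*$ for all $x$, and the claims are immediate. Suppose $\alpha>0$. Then $x^*$ is positive, because marginal utility is infinite at zero and $u\in S$.

1. Put $\pi_i=v_i(x_i^*)^{1-\alpha}/Z_\theta^*$. The quotient $M_\theta(z)/M_\theta^*$ is the $\pi$-weighted mean of order $1-\alpha$ of the numbers $z_i/x_i^*$. It is at least their mean of order $-\alpha$, which is
$$\Big(\sum_ix_i^*v_iz_i^{-\alpha}\Big/Z_\theta^*\Big)^{-1/\alpha}\ge\big(Y_\theta(z)/Z_\theta^*\big)^{-1/\alpha}.$$
Take logarithms and use $s\alpha=1-s$.

2. Apply part 1 to $z=x$, and note that $M_\theta(x)\le M_\theta^*$.

3. Optimality gives $\nabla U(x^*)\cdot(y-x^*)\le0$ for all $y\in S$, so $Y_\theta(x^*)=Z_\theta^*$. Both inequalities now follow from $\tilde x\ge x^*/2$. ∎

The next lemma is a functional form of the theorems of Dudley [8] and of Bronshtein and Ivanov [3]. We include the proof because the algorithm uses its selection rule.

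**Lemma 2.2** *Let $A_j(\xi)=b_j+a_j\cdot\xi$ be finitely many affine functions on $\mathbb R^d$, with $\|a_j\|_\infty\le\Lambda$ and $\Lambda\ge1$. There is a set $J$ of $O(\Lambda^{d/2})$ indices such that $\max_{j\in J}A_j\ge\max_jA_j-1$ on $[-2,2]^d$.*

**Proof:** Consider all pairs $(\xi,j)$ such that $\xi\in[-2,2]^d$ and $j$ attains the maximum at $\xi$. Map such a pair to $\xi+a_j/\Lambda\in[-3,3]^d$. Cover this cube by $O(\Lambda^{d/2})$ small cubes of Euclidean diameter at most $\Lambda^{-1/2}$. From each small cube that is hit, keep one pair and put its index in $J$.

Suppose $(\xi,j)$ maps to the same small cube as the kept pair $(\xi',j')$. Since $A_{j'}(\xi')\ge A_j(\xi')$,

$$A_j(\xi)-A_{j'}(\xi)\le(a_j-a_{j'})\cdot(\xi-\xi')\le\frac\Lambda4\Big\|\xi-\xi'+\frac{a_j-a_{j'}}\Lambda\Big\|_2^2\le1.\qquad∎$$

Whether index $j$ hits a given small cube is a linear feasibility problem in $d$ variables, so $J$ can be computed deterministically.

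## 3 The Basic Construction and Analysis

Our networks are lines with unit capacities, carrying $K$ groups of flows. Group $j$ is described by two powers of two, $q_j$ and $k_j$, and a vector $f_j$ of log-attributes shared by its flows. The line has $m=\max_jq_j$ edges. Group $j$ cuts the line into $q_j$ equal intervals and places $k_j$ flows on each interval.

**Feasibility:** The *share* of group $j$ in an allocation $x$ is

$$\lambda_j=\frac1{q_j}\sum_{i\in\text{group }j}x_i.$$

This is the traffic of the group averaged over the edges, so every feasible allocation has $\sum_j\lambda_j\le1$. Conversely, any non-negative shares with sum at most 1 are achieved by giving each flow of group $j$ the rate $\lambda_j/k_j$.

**The objectives:** By concavity, equalizing the rates within each group does not decrease any $M_\theta$. Write $v_j$ for the weight of a flow in group $j$, and put

$$W_j=q_jk_j^{\alpha}v_j,\qquad\omega_j=W_j\Big/\sum_iW_i .$$

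For an equalized allocation, $\sum_iv_ix_i^{1-\alpha}=\sum_jW_j\lambda_j^{1-\alpha}$. For $\alpha=1$, the utility is $\sum_jW_j\ln\lambda_j$ plus a constant. Hence, up to a factor independent of $\lambda$, the value $M_\theta$ equals

$$\mathcal M_\theta(\lambda)=\text{the $\omega$-weighted mean of order $1-\alpha$ of }\lambda_1,\dots,\lambda_K .$$

We can prescribe the weights $W_j$ almost freely.

**Lemma 3.1** *Let $a_1,\dots,a_K$ be affine functions of $\theta$ with all coefficients in $[-\Lambda,\Lambda]$. There is a network as above whose number of flows, number of edges, and attributes are all at most $K2^{7\Lambda+2}$, and which satisfies*

$$\Big|\,s\log\frac{W_i}{W_j}-\big(a_i(\theta)-a_j(\theta)\big)\Big|\le2d\qquad\text{for all }i,j\text{ and }\theta\in\Theta.$$

**Proof:** Write $a_j(\theta)=b_j+\sigma_js+\zeta_j\cdot\eta$. Choose

$$\log k_j=\lceil b_j+2\Lambda\rceil,\qquad\log q_j=\lceil b_j+\sigma_j+2\Lambda\rceil,\qquad f_{jk}=\lceil\zeta_{jk}+\Lambda\rceil .$$

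These are non-negative integers, at most $3\Lambda+1$, $4\Lambda+1$ and $2\Lambda+1$ respectively. This gives the size bound. Moreover,

$$s\log W_j=s\log q_j+(1-s)\log k_j+\eta\cdot f_j .$$

This is within $d$ of $a_j(\theta)+2\Lambda+\Lambda\sum_k\eta_k$, and the last two terms do not depend on $j$. ∎

We now choose the $a_j$ so that each group dominates one objective.

**Theorem 3.2** *Fix $d$ and a box $\Theta'\subseteq\Theta$ with non-empty interior. There is $c>0$ such that, for every sufficiently large $\rho$, some unit-capacity line network with at most $\rho$ flows, at most $\rho$ edges, and attributes in $[1,\rho]$ has the following property. For every feasible $x$ there is $\theta\in\Theta'$ with*

$$M_\theta^*\ge c\,(\log\rho)^{d/2}\,M_\theta(x).$$

**Proof:** Let $\delta=C/\sqrt{\log\rho}$ for a large constant $C$. Let $\theta_1,\dots,\theta_K$ be the points of $\delta\mathbb Z^d$ in $\Theta'$, so $K$ is of order $\log^{d/2}\rho$. Apply Lemma 3.1 to

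$$a_j(\theta)=\frac{2d+2}{\delta^2}\Big(\|\theta\|_2^2-\|\theta-\theta_j\|_2^2\Big).$$

These functions are affine, with coefficients $O(\delta^{-2})$. The size bound of the lemma is therefore at most $\rho$ if $C$ is large enough.

Put $\Delta_{ij}=\|\theta_i-\theta_j\|_2^2/\delta^2$. Then $\Delta_{ij}\ge1$ for $i\ne j$, and

$$\sum_i2^{-\Delta_{ij}}\le\Big(\sum_{t\in\mathbb Z}2^{-t^2}\Big)^d\le3^d. \tag{2}$$

At $\theta=\theta_j$, and for $i\neq j$, the lemma gives $s\log(W_i/W_j)\le-(2d+2)\Delta_{ij}+2d\le-2\Delta_{ij}$. So the weights of objective $\theta_j$ satisfy

$$\omega_i\le2^{-2(1+\alpha)\Delta_{ij}}\qquad\text{for all }i. \tag{3}$$

Let $\lambda$ be the shares of $x$. A mean of order $1-\alpha$ is at most the arithmetic mean, so (3) gives $\mathcal M_{\theta_j}(\lambda)\le\sum_i2^{-\Delta_{ij}}\lambda_i$. Summing over $j$ and using (2), we find an index $j$ with

$$\mathcal M_{\theta_j}(\lambda)\le3^d/K .$$

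For this $j$, take the shares $\lambda_i'=3^{-d}2^{-\Delta_{ij}}$, which are feasible by (2). Comparing with the mean of order $-(1+\alpha)$, and using (3) and (2),

$$\mathcal M_{\theta_j}(\lambda')\ge3^{-d}\Big(\sum_i\omega_i2^{(1+\alpha)\Delta_{ij}}\Big)^{-1/(1+\alpha)}\ge3^{-2d}.$$

Hence $M^*_{\theta_j}\ge27^{-d}K\,M_{\theta_j}(x)$. ∎

For example, the unweighted objectives with $1\le\alpha\le2$ already force a ratio of $\Omega(\sqrt{\log n})$.

For $d=2$, the attribute can be made the actual hop count. Multiply all attributes by $m$, which changes no $M_\theta$. Then extend each route to that length with private unit-capacity edges. The result is a tree of size $\rho^{O(1)}$ with the same feasible set.

## 4 The Matching Algorithm and Analysis

Let $\Gamma$ be the set of points of $\Theta$ whose coordinates are multiples of $1/L$. It has $O(L^d)$ points, which we denote $\theta_j$, with original parameters $(\alpha_j,\gamma_j)$. The algorithm solves each objective in $\Gamma$ approximately and then averages a small subset of the solutions.

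**Definition 4.1** *A **certified solution** for $\theta$ is a moderate $x\in S$ together with a number $g$ such that*

$$F_x(\theta)\le g\le\phi(\theta)+3 .$$

*If $\alpha\le1/2$, we also require $Z_\theta(x)\ge Z_\theta^*/8$.*

Certified solutions exist for every admissible $S$, by Lemma 2.1(3). Given a certified solution $(x^j,g_j)$ for each $\theta_j\in\Gamma$, define two families of affine functions:

- For every $j$, let $A_j(\xi)=4L\,\xi\cdot\theta_j-g_j$.
- For every $j$ with $\alpha_j\le1/2$, let $B_j$ be the tangent plane at $(\alpha_j,\gamma_j)$ to the convex function
$$(\alpha,\gamma)\mapsto\log\sum_i2^{\gamma\cdot f_i+(1-\alpha)\log x_i^j}.$$

The last function equals $\log Z_\theta(x^j)$. Its partial derivatives are weighted averages of the numbers $-\log x^j_i$ or $f_{ik}$, so they have magnitude at most $2L$. The same holds with any moderate vector in place of $x^j$.

```
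SELECT-AND-AVERAGE()
1  for each θ_j in Γ
2     do compute a certified solution (x^j, g_j)
3  J1 ← the indices that Lemma 2.2 selects from the functions A_j
4  J2 ← the indices that Lemma 2.2 selects from the functions B_j
5  return the average of x^j over j in J = J1 ∪ J2
```

**Feasibility:** The output is an average of points of the convex set $S$.

**Approximation guarantee:** We first show that the certificates of a fixed vector interpolate between objectives.

**Lemma 4.2** *Let $z$ be moderate, but not necessarily feasible. Then $F_z$ is convex on $\Theta$, and $|F_z(\theta)-F_z(\theta')|\le4L\|\theta-\theta'\|_1$.*

**Proof:** Put $h_i=2^{\eta\cdot f_i}z_i^{s-1}$ and

$$N(s,h)=s\log\max_{y\in S}\sum_iy_ih_i^{1/s}.$$

Then $F_z(\theta)=N(s,h)$, and each $\log h_i$ is affine in $\theta$.

If $\theta=t\theta'+(1-t)\theta''$, then $ts'/s+(1-t)s''/s=1$. Hölder's inequality gives

$$\sum_iy_ih_i^{1/s}\le\Big(\sum_iy_i(h_i')^{1/s'}\Big)^{ts'/s}\Big(\sum_iy_i(h_i'')^{1/s''}\Big)^{(1-t)s''/s},$$

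which proves convexity.

Moving from $\theta$ to $\theta'$ changes each $\log h_i$ by at most $2L\|\theta-\theta'\|_1$. With its first argument fixed, $N$ changes by at most the same amount. It remains to fix $h$ and compare $s'<s$.

Since $\sum_iy_i\le\rho^2$, Hölder's inequality gives $N(s,h)\le N(s',h)+2L(s-s')$. In the other direction, taking $y=u$ shows that $\log\max_ih_i\le N(s,h)+sL$. Using $h_i^{1/s'}\le h_i^{1/s}(\max_k h_k)^{1/s'-1/s}$, we get

$$N(s',h)\le\frac{s'}sN(s,h)+\Big(1-\frac{s'}s\Big)\log\max_ih_i\le N(s,h)+L(s-s').\qquad∎$$

**Theorem 4.3** *Fix $d$. For every admissible $S$ and all attributes in $[1,\rho]$, the output $x$ of* SELECT-AND-AVERAGE *satisfies $r_d(x)=O(\log^{d/2}\rho)$.*

**Proof:** Let $z_i=\max_{j\in J}x_i^j$. This vector is moderate, and $x\ge z/|J|$. Lemma 2.2 with $\Lambda=4L$ gives $|J|=O(L^{d/2})$. So it suffices to prove $M_\theta^*=O(M_\theta(z))$, uniformly in $\theta$.

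Fix $\theta$, and let $\tilde x$ be the vector of Lemma 2.1(3). Round every coordinate of $\theta$ up to obtain $\theta_k\in\Gamma$. Then $\|\theta-\theta_k\|_1\le d/L$ and $\alpha_k\le\alpha$.

*Case 1: $\alpha\ge1/2$.* By Lemmas 2.1 and 4.2,

$$g_k\le\phi(\theta_k)+3\le F_{\tilde x}(\theta_k)+3\le F_{\tilde x}(\theta)+4d+3\le\phi(\theta)+4d+4 .$$

A convex Lipschitz function on a convex set extends to a convex function on $\mathbb R^d$ with the same Lipschitz constant. Hence $F_z$ has a subgradient $4L\xi$ at $\theta$ with $\xi\in[-1,1]^d$. Choose $j\in J_1$ with $A_j(\xi)\ge A_k(\xi)-1$. Since $z\ge x^j$, we have $F_z(\theta_j)\le F_{x^j}(\theta_j)\le g_j$. Therefore

$$\begin{aligned}
F_z(\theta)&\le g_j+4L\,\xi\cdot(\theta-\theta_j)\\
&\le g_k+4L\,\xi\cdot(\theta-\theta_k)+1\\
&\le\phi(\theta)+8d+5 .
\end{aligned}$$

As $1-s\ge1/3$, Lemma 2.1(1) gives $M_\theta^*=O(M_\theta(z))$.

*Case 2: $\alpha<1/2$.* Now $(\alpha,\gamma)\in[-2,2]^d$, and $B_k$ is defined. Since $s,s_k\ge2/3$, the points $(\alpha,\gamma)$ and $(\alpha_k,\gamma_k)$ are at distance $O(1/L)$. Moving between them changes both $B_k$ and $\log Z(\tilde x)$ by $O(1)$. A convex function lies above its tangent planes, and $Z_\theta$ is increasing, so

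$$\begin{aligned}
\log Z_\theta(z)&\ge\max_{j\in J_2}B_j(\alpha,\gamma)\ \ge\ B_k(\alpha,\gamma)-1\\
&\ge\log Z_{\theta_k}(x^k)-O(1)\ \ge\ \log Z_{\theta_k}(\tilde x)-O(1)\\
&\ge\log Z_\theta(\tilde x)-O(1)\ \ge\ \log Z_\theta^*-O(1).
\end{aligned}$$

The fourth inequality uses the second requirement of Definition 4.1. Finally, $M^*_\theta/M_\theta(z)=(Z_\theta^*/Z_\theta(z))^{1/(1-\alpha)}=O(1)$. ∎

**Computing certified solutions:** We now return to fixed routes. Polylogarithmic distributed algorithms for a single $\alpha$-fair objective are known [7, 17]. We give a short routine that produces the particular certificate we need. Its update is of the type used by Cover [6]. Its analysis borrows the idea of telescoping averaged iterates from Cohen *et al.* [5].

For prices $l$, write $w_i=\sum_{e\in p_i}l_e$ and $D(l)=\sum_el_ec_e$. Every $y\in S$ satisfies $\sum_iw_iy_i\le D(l)$. Write $\mathrm{load}_e(x)=\sum_{i:e\in p_i}x_i/c_e$.

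```
PRICE(μ, a, b)
1  T ← 2b + L;  l_e(0) ← 2^(−b−L) / c_e for each edge e
2  for t = 0, …, T−1
3     do each flow sets x_i(t) ← (μ_i / w_i(t))^(1/a)
4        each edge sets l_e(t+1) ← l_e(t) · load_e(x(t))
5  x̂_i ← geometric mean of x_i(0), …, x_i(T−1)
6  l̄_e ← arithmetic mean of l_e(0), …, l_e(T−1)
7  return x = x̂/4 + u/2 and l̄
```

**Lemma 4.4** *Let $a\ge1$ and $\mu>0$, and let $Z$ be the minimum of $\sum_i\mu_iy_i^{1-a}$ over positive $y\in S$. Let $b$ be an integer with $2^{-b}\le Z\le2^b$. Then* PRICE *returns a moderate $x\in S$ and prices $\bar l$ such that*

$$\sum_iy_i\mu_ix_i^{-a}\le4^aD(\bar l)\le4^aZ\qquad\text{for all }y\in S.$$

**Proof:** Let $y$ attain $Z$. By Hölder's inequality,

$$D(l(t+1))=\sum_iw_i(t)x_i(t)=\sum_i\big(w_i(t)y_i\big)^{1-1/a}\big(\mu_iy_i^{1-a}\big)^{1/a}\le D(l(t))^{1-1/a}Z^{1/a}.$$

Since $D(l(0))\le2^{-b}\le Z$, we have $D(l(t))\le Z$ for all $t$. In particular, $D(\bar l)\le Z$.

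Applying Hölder's inequality again,

$$\mathrm{load}_e(\hat x)\le\Big(\prod_{t<T}\mathrm{load}_e(x(t))\Big)^{1/T}=\Big(\frac{l_e(T)}{l_e(0)}\Big)^{1/T}\le\big(Z\,2^{b+L}\big)^{1/T}\le2 .$$

So $x$ is feasible and moderate. Finally, $\mu_i\hat x_i^{-a}$ is the geometric mean of the $w_i(t)$, and is thus at most $\sum_{e\in p_i}\bar l_e$. The claim follows from $x\ge\hat x/4$. ∎

**Lemma 4.5** *For each $\theta\in\Gamma$, the allocation of a certified solution can be computed in $O(L^2)$ price iterations. Its number $g$ is determined by one sum of locally known values.*

**Proof:** Suppose $\alpha\ge1$. Each $v_i$ lies between $\rho^{-(d-1)(1+\alpha)}$ and $\rho^{(d-1)(1+\alpha)}$. Feasible rates are at most $\rho$, and $u\in S$. Hence $|\log Z_\theta^*|\le d(1+\alpha)L\le dL^2$, since $1+\alpha\le L$ on $\Gamma$. Run PRICE$(v,\alpha,dL^2)$ and take $g=s\log(4^\alpha D(\bar l))$. By Lemma 4.4, this is a certified solution.

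Suppose $\alpha<1$. Put $y^0=u$. For $k=1,\dots,2L$, let

$$\mu_i^k=v_i(y_i^{k-1})^{1-\alpha},$$

and let $y^k$ be the allocation returned by PRICE$(\mu^k,1,2dL)$. Each $y^{k-1}$ is moderate, so $|\log\sum_i\mu^k_i|\le2dL$ and Lemma 4.4 applies. It gives

$$\sum_iy_i\,\mu_i^k/y_i^k\le4Z_\theta(y^{k-1})\qquad\text{for all }y\in S. \tag{4}$$

Let $x$ be the average of $y^0,\dots,y^{2L-1}$. It is feasible and moderate. For each $i$, the geometric mean over $k$ of $\mu_i^k/y_i^k$ equals

$$v_i\Big(\frac{y_i^0}{y_i^{2L}}\prod_{k=1}^{2L}(y_i^{k-1})^{-\alpha}\Big)^{1/(2L)}\ge\tfrac12v_ix_i^{-\alpha},$$

because $y_i^0/y_i^{2L}\ge\rho^{-2}$. The arithmetic mean over $k$ is at least as large. Averaging (4) and using the concavity of $Z_\theta$, we obtain

$$Y_\theta(x)\le8Z_\theta(x)\le8Z_\theta^*.$$

So we may take $g=s\log(8Z_\theta(x))$. For the second requirement, Hölder's inequality gives

$$Z_\theta^*=\sum_i\big(x_i^*v_ix_i^{-\alpha}\big)^{1-\alpha}\big(v_ix_i^{1-\alpha}\big)^\alpha\le Y_\theta(x)^{1-\alpha}Z_\theta(x)^\alpha\le8Z_\theta(x).\qquad∎$$

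**Running time:** The computations for different points of $\Gamma$ run side by side. Each $A_j$ is determined by one sum. Each $B_j$ is determined by the sums over flows of $\mu_i$, $\mu_i\log x_i^j$ and $\mu_if_i$, where $\mu_i=v_i(x_i^j)^{1-\alpha_j}$. Once these sums are announced, all flows compute the same set $J$, and each averages its own rates. This proves the following.

**Theorem 4.6** *For fixed $d$ and fixed routes, a deterministic algorithm finds a feasible $x$ with $r_d(x)=O(\log^{d/2}\rho)$. It uses $O(\log^2\rho)$ price iterations with $O(\log^d\rho)$ prices per edge, followed by one network-wide summation of a vector of length $O(\log^d\rho)$.*

## 5 Extensions and Improvements

### 5.1 A bound independent of the capacities

**Theorem 5.1** *Every fixed-route network with $n\ge2$ flows has a feasible $x$ with $r_1(x)=O(\sqrt{\log n})$. Hence the worst-case ratio over such networks with at most $n$ flows is $\Theta(\sqrt{\log n})$.*

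**Proof:** Put a flow in class $k$ if the smallest capacity on its route lies in $[n^k,n^{k+1})$. After division by $n^k$, the feasible set of class $k$ alone is admissible with $\rho=n$. Theorem 4.3 gives each class an allocation with ratio at most $r=O(\sqrt{\log n})$.

Let $z$ combine these allocations. Since $U$ is a sum over flows, (1) gives $U(rz)\ge U(y)$ for every $\alpha$ and every $y\in S$.

An edge with $c_e\in[n^k,n^{k+1})$ carries only classes $k$ and below. Classes $k$ and $k-1$ use at most $c_e$ each. The remaining flows have rates below $n^{k-1}$, so together they use at most $c_e$. Thus $z/3$ is feasible and has ratio at most $3r$. The lower bound is Theorem 3.2. ∎

### 5.2 Multi-path routing

Suppose each flow may split its traffic among all paths from its source to a distinct, reachable destination. The achievable vectors of total rates form a compact convex set. This set contains $(\rho^{-2},\dots,\rho^{-2})$, and every rate is at most $mR\le\rho^2$. It is therefore admissible with $\rho^2$ in place of $\rho$.

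Theorem 4.3 now shows that an allocation with $r_d(x)=O(\log^{d/2}\rho)$ exists. This is tight, because paths in a line are unique. We make no claim about the number of iterations in this setting.

### 5.3 Dispensing with the network-wide summation

In the randomized LOCAL model, agents have identifiers and private random bits. In each round, a flow may exchange messages of any length with the edges on its route. The following argument adapts the averaging of Kuhn, Moscibroda and Wattenhofer [13].

**Theorem 5.2** *For fixed $d$ and fixed routes, there is an $O(\log\rho)$-round randomized LOCAL algorithm whose output $x$ is always feasible, and satisfies $r_d(x)=O(\log^{d/2}\rho)$ with probability at least $1-1/\rho$.*

**Proof:** We use the following result of Linial and Saks [15]. On a graph with at most $\rho$ vertices, $O(\log\rho)$ rounds suffice to produce disjoint, pairwise non-adjacent clusters, each within distance $O(\log\rho)$ of its leader, such that each vertex is clustered with probability at least $1/4$.

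Call two flows adjacent if they share an edge. Run $8q$ independent copies of the clustering in parallel, where $q=\lceil8\ln\rho\rceil$. By a Chernoff bound, a given flow is clustered fewer than $q$ times with probability at most $\exp(-q/4)\le\rho^{-2}$. Each flow takes part only in the first $q$ copies in which it is clustered.

Each leader collects the instance formed by its participating flows and computes an allocation with ratio at most $r=O(\log^{d/2}\rho)$. Clusters of the same copy share no edge. So copy $k$ yields a feasible vector $x^k$, which is zero on non-participants. We output $x=\frac1{8q}\sum_kx^k$.

With probability at least $1-1/\rho$, every flow takes part exactly $q$ times. Then $8x_i$ is the average of the $q$ rates given to flow $i$. Write $U=\sum_iU_i$. For $y\in S$, concavity and an application of (1) to each cluster give

$$q\,U(8rx)\ge\sum_k\ \sum_{i\text{ takes part in }k}U_i(rx_i^k)\ge q\,U(y).$$

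Hence $r_d(x)\le8r$. ∎

### 5.4 Fixed mixtures of objectives

A simpler design would reserve a fixed fraction of every edge for each of several TCP variants. Such a design is quadratically worse.

**Theorem 5.3** *Fix $d$, and let $\rho$ be sufficiently large. Let $\pi$ be a finitely supported distribution on $\Theta$, which may depend on $\rho$. On each network let $x=\sum_\theta\pi(\theta)x^\theta$, where $x^\theta$ maximizes $M_\theta$. Then $r_d(x)=\Omega(\log^d\rho)$ on some unit-capacity line network whose number of flows, number of edges, and attributes are at most $\rho$.*

**Proof:** Let $\Lambda=(\log\rho)/8$. Given a center $\theta_0\in\Theta$, apply Lemma 3.1 to $a_0=0$ and the $2d$ functions $\pm\Lambda(\theta-\theta_0)_k$.

For $\alpha>0$, the optimal shares are proportional to $W_j^{1/\alpha}$. Since $1/\alpha\ge s$, the share of group 0 in $x^\theta$ is at most

$$\big(W_0/\max_jW_j\big)^{s}\le2^{\,2d-\Lambda\|\theta-\theta_0\|_\infty}.$$

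This bound also holds for $\alpha=0$, where only groups of largest weight are served.

Let $\theta_0$ range over the $\Omega(\Lambda^d)$ points of $\Lambda^{-1}\mathbb Z^d\cap\Theta$ with $2\le\alpha\le3$. For each fixed $\theta$, the displayed bounds sum to $O(1)$ over these centers. So for some center, the share of group 0 in $x$ is $\lambda_0=O(\Lambda^{-d})$.

Evaluate $x$ at this center. All the $W_j$ are within a constant factor of each other, so $\omega_0=\Omega(1)$. Since $1-\alpha\le-1$, comparison with the harmonic mean gives $\mathcal M_{\theta_0}(\lambda)\le\lambda_0/\omega_0=O(\Lambda^{-d})$. Equal shares achieve $1/(2d+1)$. ∎

We do not know whether the ratio $O(\sqrt{\log\rho})$ can be attained at the equilibrium of a memoryless pricing protocol like those of [4, 10].

## References

[1] S. Barman, A. Khan, and A. Maiti. Universal and tight online algorithms for generalized-mean welfare. arXiv:2109.00874, 2021.

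[2] S. Barman and R. G. Sundaram. Uniform welfare guarantees under identical subadditive valuations. arXiv:2005.00504, 2020.

[3] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[4] S. Cho and A. Goel. Pricing for fairness: distributed resource allocation for multiple objectives. *STOC*, 2006.

[5] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

[6] T. M. Cover. An algorithm for maximizing expected log investment return. *IEEE Transactions on Information Theory*, 30, 1984.

[7] J. Diakonikolas, M. Fazel, and L. Orecchia. Fair packing and covering on a relative scale. arXiv:1808.02517, 2018.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

[9] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44, 2006.

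[10] A. Goel and H. Nazerzadeh. Price-based protocols for fair resource allocation: convergence time analysis and extension to Leontief utilities. *ACM Transactions on Algorithms*, 10, 2014.

[11] F. P. Kelly, A. K. Maulloo, and D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society*, 49, 1998.

[12] C. W. Kim, J. Moondra, S. Verma, M. Pollack, L. Kong, M. Tambe, and S. Gupta. Navigating the social welfare frontier: portfolios for multi-objective reinforcement learning. *ICML*, 2025. arXiv:2502.09724.

[13] F. Kuhn, T. Moscibroda, and R. Wattenhofer. The price of being near-sighted. *SODA*, 2006.

[14] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *FOCS*, 2000.

[15] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13, 1993.

[16] S. H. Low. A duality model of TCP and queue management algorithms. *IEEE/ACM Transactions on Networking*, 11, 2003.

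[17] J. Marašević, C. Stein, and G. Zussman. A fast distributed stateless algorithm for α-fair packing problems. arXiv:1502.03372, 2015.

[18] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8, 2000.

[19] H. Moulin. *Fair Division and Collective Welfare*. MIT Press, 2003.
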